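# The Power and Limits of Application-agnostic Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programs (ALPs) certify lower bounds on the optimal cost of a Markov decision process (MDP) with discount factor $\gamma$. Random basis functions remove the need to engineer a basis, but known guarantees do not say which sampling distribution is best or how many samples a given MDP requires. We answer both questions, up to polynomial factors, for schemes whose bases have a rotation-invariant law and whose value function approximations (VFAs) are $L$-Lipschitz on the unit ball of $\mathbb R^d$. With high probability, one sequence of Fourier bases with random bandwidths has the following property for all MDPs in this ball at once. Any bound that such a scheme certifies with $N$ bases and constant probability is matched to within $\tau$ by the first $\tilde O(Nd\,[L/((1-\gamma)\tau)]^5)$ terms of the sequence. On binary state spaces, the same sequence competes with every permutation-invariant scheme that has bounded VFAs. We also establish limits. Under a noise condition, rotation-invariant schemes with Lipschitz VFAs are matched by piecewise polynomials of logarithmic degree. For a $d$-item inventory model, the number of rotation-invariant bases needed to certify a relative gap $\tau$ is $d^{\Theta(1/\tau)}$ for $\tau$ between $d^{-1/2}$ and a small constant, with no restriction on the VFA.

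## 1 Introduction

An approximate linear program (ALP; [20, 7]) searches the span of a set of basis functions for a value function approximation (VFA) that satisfies the Bellman inequalities of a Markov decision process (MDP). Any such VFA certifies a lower bound on the optimal cost, against which policies can be judged. The strength of the bound depends on the basis, which has traditionally been designed by hand for each application. Pakiman, Nadarajah, Soheili and Lin [17] proposed sampling it instead. They prove an $O(N^{-1/2})$ error bound for $N$ random bases, and their algorithm adds bases until the optimality gap falls below a tolerance.

The constant in that bound is a norm that depends on the sampling distribution and can be very large or infinite for the value function at hand. When the gap closes slowly, the theory therefore does not say whether the fault lies with the chosen distribution or with application-agnostic sampling as such. Another bandwidth, another activation function, correlated samples or a deep random network might all do far better.

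We show that, among rotation-invariant schemes with Lipschitz VFAs, none improves on one explicit Fourier basis by more than a polynomial factor, on any MDP. The argument starts from the convexity of the Bellman inequalities. The average of a scheme's VFAs over its successful draws is again feasible, and symmetry forces a certain harmonic norm of this average to be small. We then show that Fourier bases with a Cauchy bandwidth approximate all Lipschitz functions of small harmonic norm. The same norm also reveals which bounds these schemes cannot reach.

**Novelty and Contributions.** Sampling guarantees for ALPs [17] and related relaxations [21] build on [18] and give sufficient sample sizes for a prescribed distribution. Bach [2] optimizes the distribution for a given kernel and input law. Chen, Long and Wu [6] give worst-case approximation bounds, including uniform ones, over the function class attached to a given distribution. Theorem 1 instead compares a single draw with all rotation-invariant distributions, MDP by MDP. It requires the competing VFAs to be Lipschitz, or bounded in its permutation-invariant binary version. Proposition 3 removes the Lipschitz requirement for a class of smooth MDPs. Methods that build bases from the MDP, such as [14, 9], are outside this comparison.

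Dimension-counting lower bounds for random features [3, 12, 11] and the polynomial barrier of [10] are the closest predecessors of our negative results. Mean-square arguments of this kind cannot detect the obstruction in Theorem 3. There, a constant already fits the value function to relative root-mean-square error $O(d^{-1/2})$, yet rotation-invariant bases need $d^{\Omega(1/\tau)}$ functions to certify a relative gap $\tau$, for $\tau$ between $d^{-1/2}$ and a small constant. Our averaging lemma refines the dimension-counting argument, and the link between a norm and a dimension parallels work on approximate rank [16]. Theorem 2 is in the spirit of the optimality of Sherali–Adams relaxations [5].

Our results concern ALP lower bounds and the number of bases. They do not address greedy policy performance or the effort of enforcing the ALP constraints.

**Organization of Paper.** §2 defines agnostic schemes and the harmonic norm. §3 presents the Fourier basis and its guarantee. §4 gives the comparison with polynomials and the inventory model, and §5 concludes. Appendix A contains the proofs.

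## 2 Application-agnostic Approximate Linear Programs

**Approximate Linear Program.** Let $d\ge3$, and let $\mathbb B$ and $\mathbb S$ be the closed unit ball and the unit sphere of $\mathbb R^d$. An MDP has a Borel state space $\mathcal S\subseteq\mathbb B$, action sets $\mathcal A_s$, a bounded cost $c$, a transition kernel $P$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\chi$. We write $m(f)=\int f\,dm$ and $PV(s,a)=\int V\,dP(\cdot|s,a)$. The letter $C$ denotes absolute constants that may change from line to line, and $\tilde O$ hides logarithmic factors.

A bounded Borel function $V$ is *feasible* if
$$V(s)\le c(s,a)+\gamma PV(s,a),\qquad \forall s\in\mathcal S,\ a\in\mathcal A_s. \tag{1}$$
In that case $\chi(V)$ is at most the optimal cost $\mathrm{OPT}$. For a linear space $\mathcal F$ containing the constants, the ALP bound is
$$\mathrm{LB}(\mathcal F):=\sup\{\chi(V):V\in\mathcal F\text{ is feasible}\}.$$
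Since $\chi$ is arbitrary, it may also be read as a state-relevance distribution.

We use the shifting argument of [7]. If $V$ violates (1) by at most $\eta$, then $V-\eta/(1-\gamma)$ is feasible. Consequently, every feasible $W$ satisfies
$$\mathrm{LB}(\mathcal F)\ \ge\ \chi(W)-\frac{2}{1-\gamma}\,\mathrm{dist}_\infty(W,\mathcal F), \tag{2}$$
where the uniform distance may be taken over any set containing $\mathcal S$.

**Agnostic Schemes.** A *scheme of size $N\ge1$* consists of random bounded Borel functions $\psi_1,\dots,\psi_N$ on $\mathbb B$ and a random VFA $V=\beta_0+\sum_i\beta_i\psi_i$. All objects are jointly measurable. The bases need not be independent or identically distributed. The weights may depend arbitrarily on the bases and on the MDP, so any objective and any additional constraints are allowed.

A scheme is *isotropic* if $(\psi_i\circ O)_{i\le N}$ has the same law as $(\psi_i)_{i\le N}$ for every rotation $O$. Examples include:

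- Gaussian Fourier bases of any bandwidth, used in either the plain or the self-guided programs of [17];
- random neural networks of any depth with a standard Gaussian first layer;
- any fixed basis composed with a uniformly random rotation, which models a basis designed without knowing the orientation of the MDP.

On the binary cube $\mathbb H:=\{0,1\}^d/\sqrt d\subset\mathbb B$, a scheme is *exchangeable* if the same invariance holds for permutations of the coordinates. This asks only that the order of the state variables be irrelevant.

A scheme *certifies $v$ with probability $p>0$* if, on an event $\mathcal E$ of probability at least $p$, its VFA is feasible and $\chi(V)\ge v$. Its certificates are *$L$-Lipschitz* if $V$ is $L$-Lipschitz on all of $\mathbb B$ on this event. They are *$\Lambda$-bounded* if $|V|\le\Lambda$ on this event, on all of $\mathbb B$ or, in the binary case, all of $\mathbb H$.

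**Harmonic Norm.** Let $\mathcal X$ be either $\mathbb S$ or a slice of $\mathbb H$, that is, the set of points with a given number of nonzero coordinates. Let $\lambda$ be the uniform distribution on $\mathcal X$. Under rotations or permutations, respectively, $L^2(\lambda)$ is an orthogonal sum of pairwise inequivalent irreducible spaces $\mathcal H_\ell$, the harmonics of degree $\ell$ [1, 8]. Write $D_\ell=\dim\mathcal H_\ell$, and let $f_\ell$ be the component of $f$ in $\mathcal H_\ell$. Define
$$\|f\|_A:=\sum_{\ell\ge0}\sqrt{D_\ell}\,\|f_\ell\|_2 .$$
This is the Fourier algebra norm of $\mathcal X$. Since $\|f_\ell\|_\infty\le\sqrt{D_\ell}\|f_\ell\|_2$, a function of finite norm has a continuous version, to which its expansion converges uniformly. For a function $W$ on $\mathbb B$, define
$$[W]:=\sup_{0\le r'<r\le1}\frac{\|W(r\,\cdot)-W(r'\,\cdot)\|_A}{r-r'} .$$

## 3 Approximate Linear Programs with Random Bandwidths

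Let $u(s)=s/|s|$ be the direction of a state, with $u(0)$ a fixed unit vector. We sample bases of the form
$$\varphi(s)=\cos\big(\theta_0+\sigma\,g\cdot u(s)+\omega|s|\big). \tag{3}$$
Here $\theta_0$ is uniform on $[-\pi,\pi]$, $g$ is a standard Gaussian vector, and $\sigma,\omega$ are standard Cauchy variables, all independent. There is no parameter to tune. For independent copies $\varphi_1,\varphi_2,\dots$ and $\delta\in(0,1)$, put
$$\mathcal F_M:=\operatorname{span}\{1,\varphi_1,\dots,\varphi_M\},\qquad \Delta_M:=\frac{d\log^3(Md/\delta)}{M}.$$

**Theorem 1.** *With probability at least $1-\delta$ over $\varphi_1,\varphi_2,\dots$, the following hold simultaneously for all $M\ge2$, all MDPs and all schemes.*

*(a) If an isotropic scheme of size $N$ certifies $v$ with probability $p$ and $L$-Lipschitz certificates, then*
$$\mathrm{LB}(\mathcal F_M)\ \ge\ v-\frac{CL}{1-\gamma}\Big(\frac{N\Delta_M}{p}\Big)^{1/5}.$$

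*(b) If $\mathcal S\subseteq\mathbb H$ and an exchangeable scheme of size $N$ certifies $v$ with probability $p$ and $\Lambda$-bounded certificates, then*
$$\mathrm{LB}(\mathcal F_M)\ \ge\ v-\frac{C\Lambda d^2}{1-\gamma}\Big(\frac{N\Delta_M}{p}\Big)^{1/2}.$$

With $\varepsilon=(1-\gamma)\tau$, a loss of $\tau$ is reached with $\tilde O\big((N/p)\,d\,(L/\varepsilon)^5\big)$ bases in case (a) and $\tilde O\big((N/p)\,d^5(\Lambda/\varepsilon)^2\big)$ bases in case (b). Both counts are nearly linear in $N$, even when $N$ is exponential in $d$. Nothing is assumed about the value function or the dynamics. In case (b), if $\mathcal S=\mathbb H$ and $0\le c\le1$, any program that includes the guiding constraint $V\ge0$ has $\Lambda=1/(1-\gamma)$.

The theorem follows from a necessary condition and a sufficient condition stated in the same norm.

**Proposition 1.** *Let $W=\mathbb E[V\mid\mathcal E]$. Under the hypothesis of either part of Theorem 1, $W$ is feasible and $\chi(W)\ge v$. In case (a), $W$ is $L$-Lipschitz and $[W]\le L\sqrt{N/p}$. In case (b), the restriction of $W$ to each slice has $A$-norm at most $\Lambda\sqrt{(N+1)/p}$.*

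**Proposition 2.** *With probability at least $1-\delta$, the following hold for all $M\ge2$.*

*(a) Every $L$-Lipschitz $W$ on $\mathbb B$ satisfies $\mathrm{dist}_\infty(W,\mathcal F_M)\le CL^{3/5}[W]^{2/5}\Delta_M^{1/5}$.*

*(b) Every $W$ on $\mathbb H$ whose restrictions to slices have $A$-norm at most $A_0$ satisfies $\mathrm{dist}_\infty(W,\mathcal F_M)\le Cd^2A_0\Delta_M^{1/2}$.*

Substituting Proposition 1 into Proposition 2 and applying (2) proves Theorem 1.

**Number of Bases for a Given MDP.** Define
$$N^*_L(v):=\inf\big\{[W]^2/L^2:\ W\text{ is feasible and }L\text{-Lipschitz on }\mathbb B,\ \chi(W)\ge v\big\}.$$
By Proposition 1, an isotropic scheme with $L$-Lipschitz certificates needs at least $pN_L^*(v)$ bases to certify $v$ with probability $p$. By Proposition 2, $\tilde O\big(1+N^*_L(v)\,d\,(L/\varepsilon)^5\big)$ bases of the form (3) certify $v-\tau$. The sample size is thus governed by the simplest feasible function that attains the bound. This function can be much simpler than the value function.

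**Removing the Lipschitz Requirement.** For $\eta\in(0,1)$, let $Q_\eta$ be the Markov kernel that moves $s$ to $(1-\eta)s+\eta\xi$, with $\xi$ uniform on $\mathbb B$. For $R\ge1$, call an MDP *$R$-regular* if:

- $\mathcal S=\mathbb B$, the action set is the same at all states, and $0\le c\le1$;
- $c(s,a)$ and $P(\cdot|s,a)$ are $R$-Lipschitz in $s$, the latter in the total variation norm $\|\cdot\|$;
- $\|mQ_\eta-m\|\le R\eta$ for all $\eta$, whenever $m$ is $\chi$ or a transition law $P(\cdot|s,a)$.

**Proposition 3.** *Suppose an isotropic scheme of size $N$ certifies $v$ with probability $p$ for an $R$-regular MDP, and let $\tau\in(0,1]$. In each case below, some isotropic scheme of size at most $N+1$ certifies $v-\tau$ with probability $p$ and $L$-Lipschitz certificates.*

*(a) The original certificates are $\Lambda$-bounded with $\Lambda\ge1$. Then $L=6dR\Lambda^2/((1-\gamma)\tau)$.*

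*(b) The distribution $\chi$ is rotation invariant, $P(\cdot|s,a)\le R\chi$ for all $(s,a)$, and $v\ge0$. Then $L$ is at most a fixed polynomial in $N,d,R,1/\tau$ and $1/(1-\gamma)$.*

For the MDPs in case (b), the basis (3) therefore matches every isotropic scheme with polynomial overhead, however rough its bases or large its weights.

## 4 Limits of Application-agnostic Approximate Linear Programs

**Comparison with Polynomials.** Divide $\mathbb B$ into $J$ concentric shells of width $1/J$. Let $\mathcal P_{k,J}$ consist of the functions that equal a polynomial of degree at most $k$ in $u(s)$ on each shell. This deterministic space has dimension at most $J\binom{d+k}{k}$.

For even $k\ge2$, let
$$\Psi_k(t):=\mathbb E\big(t^2+(1-t^2)\xi^2\big)^{k/2},$$
where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Let $\mathcal M$ consist of $\chi$ and all transition laws, and define
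$$\Omega_k:=\sup_{m,m'\in\mathcal M}\iint\Psi_k\big(u(s)\cdot u(s')\big)\,m(ds)\,m'(ds').$$
This quantity is small when two independently generated states are unlikely to be nearly parallel.

**Theorem 2.** *Suppose an isotropic scheme of size $N$ certifies $v$ with probability $p$ and $L$-Lipschitz certificates. Then, for every even $k\ge2$ and every $J\ge1$,*
$$\mathrm{LB}(\mathcal P_{k,J})\ \ge\ v-\frac{2L}{1-\gamma}\Big(\frac1J+J\sqrt{\frac{N\Omega_k}{p}}\Big).$$

With $J=\lceil4L/((1-\gamma)\tau)\rceil$, the loss is at most $\tau$ once $\Omega_k\le p/(NJ^4)$. Appendix A.4 verifies the following two estimates.

- Suppose $m\{|u(s)\cdot e|>\rho\}\le\vartheta$ for a fixed $\rho<1$, all unit vectors $e$ and all $m\in\mathcal M$. Then $\Omega_k\le\vartheta+((1+\rho^2)/2)^{k/2}$ for $k\le(d-1)/2$. A degree $k=O(\log(2NJ/p))$ thus suffices, provided it lies in this range and $\vartheta\le p/(2NJ^4)$.
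- Suppose the direction $u(s)$ has density at most $R$ with respect to $\lambda$ under every $m\in\mathcal M$. Then $\Omega_k\le R(k/d)^{k/2}$. If $N=d^\alpha$ and $R,J,1/p$ are $d^{o(1)}$, any fixed even degree $k>2\alpha$ suffices for large $d$.

**An Inventory Model.** The state $s\in\mathbb R^d$ lists the net inventories of $d$ items, and the holding and backlog cost is $\|s\|_1$. Orders and returns are free. The action $a\in[-1,1]^d$ sets the safety stocks, and the next state is $a-\xi$. The demand deviation $\xi$ is a standard Gaussian vector conditioned on $|\xi|\le2\sqrt d$, and $\chi$ is its law. The state space is the ball of radius $3\sqrt d$, which we identify with $\mathbb B$ by scaling.

By convexity and symmetry, $a=0$ is optimal. With $\bar c=\mathbb E\|\xi\|_1$, the value function is $\|s\|_1+\gamma\bar c/(1-\gamma)$ and $\mathrm{OPT}=\bar c/(1-\gamma)$. The single engineered basis function $\|s\|_1$ therefore makes the ALP exact.

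**Theorem 3.** *Consider this model with $d^{-1/2}\le\tau\le1$.*

*(a) Every isotropic scheme of size $N$ that certifies $(1-\tau)\mathrm{OPT}$ with probability $p$ satisfies*
$$N+1\ \ge\ \sqrt p\;d^{\frac{1}{128\tau}-2}.$$
*No Lipschitz constant or uniform bound on the certificates is assumed.*

*(b) On the event of Theorem 1, $\mathrm{LB}(\mathcal F_M)\ge(1-\tau)\mathrm{OPT}$ whenever $M\ge d^{C/\tau}\log^4(2/\delta)$.*

Algorithm 1 of [17], run with exact solves and exact policy evaluation, can stop at tolerance $\tau$ only after certifying $(1-\tau)\mathrm{OPT}$. With Gaussian Fourier bases it is subject to part (a), for every bandwidth and state-relevance distribution, with or without self-guiding. In particular, polynomially many bases leave a relative gap that stays bounded away from zero as $d\to\infty$. We have not optimized the constants, and the bound is informative only in very high dimension. Coordinate-aligned bases are not isotropic. For them, part (a) applies to a randomly rotated copy of the model.

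## 5 Conclusions

For isotropic schemes with Lipschitz certificates, the number of bases needed to certify a bound is determined, up to polynomial factors and a small loss in the bound, by a harmonic norm of the feasible functions. One draw of Fourier bases with random bandwidths attains this number for all MDPs at once. It also competes with exchangeable schemes that have bounded certificates on binary states. Within these classes, searching for a better sampling distribution can gain only a polynomial factor. The inventory model shows that knowledge of the application can gain much more. The best exponents in Theorem 1, and an analogous comparison of greedy policies, remain open.

## A Appendix

We identify each slice with its set of directions in $\mathbb S$. For an orthonormal basis $(Y_{\ell i})_i$ of $\mathcal H_\ell$, the addition theorem [1, 8] states that
$$D_\ell^{-1}\sum_iY_{\ell i}(u)Y_{\ell i}(u')=G_\ell(u\cdot u').$$
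Here $G_\ell$ is a polynomial of degree $\ell$, with $G_\ell(1)=1$ and $|G_\ell(u\cdot u')|\le1$. For a finite signed measure $z$ on $\mathcal X$, put $e_\ell(z):=\iint G_\ell(u\cdot u')\,dz\,dz\ge0$. The Cauchy–Schwarz inequality gives
$$|z(f_\ell)|\le\sqrt{D_\ell}\,\|f_\ell\|_2\;e_\ell(z)^{1/2}. \tag{4}$$

### A.1 Averaging the Certificates

**Lemma 1.** *Let $\mathcal F$ be a random subspace of $L^2(\lambda)$ with invariant law and dimension at most $n$. Let $f$ be a random function such that $f\in\mathcal F$ and $\|f\|_2\le\Lambda$ on an event $\mathcal E$ of probability at least $p$. Then $\|\mathbb E[f\mid\mathcal E]\|_A\le\Lambda\sqrt{n/p}$.*

*Proof.* Let $\Pi_{\mathcal F}$ be the orthogonal projection onto $\mathcal F$. The positive semidefinite operator $\mathbb E\Pi_{\mathcal F}$ commutes with the group and has trace at most $n$. By Schur's lemma, it acts on $\mathcal H_\ell$ as a scalar $\pi_\ell\ge0$, and $\sum_\ell\pi_\ell D_\ell\le n$.

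Let $\bar f=\mathbb E[f\mid\mathcal E]$. Fix $k$ and put $h=\sum_{\ell\le k}\sqrt{D_\ell}\,\bar f_\ell/\|\bar f_\ell\|_2$, omitting the terms with $\bar f_\ell=0$. Then $\mathbb E\|\Pi_{\mathcal F}h\|_2^2\le\sum_\ell\pi_\ell D_\ell\le n$, so
$$\sum_{\ell\le k}\sqrt{D_\ell}\|\bar f_\ell\|_2=\langle\bar f,h\rangle=\mathbb E\big[\langle f,\Pi_{\mathcal F}h\rangle\mid\mathcal E\big]\le\Lambda\sqrt{n/p}.$$
Let $k\to\infty$. ∎

**Proof of Proposition 1.** On $\mathcal E$ the VFA is uniformly bounded. In case (a), this follows from the Lipschitz property together with $\chi(V)\ge v$ and $\sup_{\mathcal S}V\le\sup c/(1-\gamma)$. By Fubini's theorem, averaging preserves (1), the inequality $\chi(V)\ge v$ and the Lipschitz constant.

In case (a), the function $V(r\,\cdot)-V(r'\,\cdot)$ on $\mathbb S$ is bounded by $L(r-r')$. It lies in the span of the $N$ functions $\psi_i(r\,\cdot)-\psi_i(r'\,\cdot)$, and this span has invariant law. Lemma 1 gives $[W]\le L\sqrt{N/p}$. In case (b), apply Lemma 1 on each slice with $n=N+1$. ∎

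### A.2 Sampling Bound for Random Bandwidths

Regard (3) as a continuous function $\varphi_\theta(u,r)$ on $\mathbb S\times[0,1]$, where $\theta$ collects the random parameters. Its covariance is
$$\mathbb E\,\varphi_\theta(u,r)\varphi_\theta(u',r')=\tfrac12e^{-|r-r'|}K(u\cdot u'),\qquad K(t):=\mathbb E\,e^{\sigma^2(t-1)}.$$
For a signed measure $z$ on $\mathbb S\times[0,1]$, let $\mathcal K(z):=\mathbb E_\theta\,z(\varphi_\theta)^2$.

The first lemma is a dual form of uniform approximation, of the kind studied in [6]. We prove it with the margin argument of [19].

**Lemma 2.** *With probability at least $1-\delta$, the following holds for all $M\ge2$. If $\|z\|\le1$ and $z(\varphi_i)=0$ for all $i\le M$, then $\mathcal K(z)\le C\Delta_M$.*

*Proof.* Fix $M$ and put $\varrho=3M\sqrt d$. The Cauchy tail bound $\Pr(|\sigma|>x)\le2/(\pi x)$ gives $\Pr(|(\sigma g,\omega)|>\varrho)\le1/M$. Let $\tilde\varphi_\theta$ equal zero on this event and $\varphi_\theta$ otherwise. It is $\varrho$-Lipschitz. Take a $1/(M\varrho)$-net of $\mathbb S\times[0,1]$ whose size has logarithm at most $Cd\log(Md)$.

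For each dyadic $t\in[6/M,1]$, let $n=\lceil72t^{-2}\log(2M)\rceil$. Let $\mathcal G_t$ be the set of functions
$$h(\theta)=\frac1n\sum_{j\le n}\epsilon_j\tilde\varphi_\theta(x_j),$$
with $\epsilon_j\in\{-1,0,1\}$ and $x_j$ in the net. Then $\log|\mathcal G_t|\le Ct^{-2}d\log^2(Md)$.

Let $\widehat{\Pr}$ be the empirical law of the first $M$ sampled parameters. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta/M^3$ every $h\in\mathcal G_t$ satisfies
$$\Pr\nolimits_\theta(|h|>t/2)\le2\,\widehat{\Pr}(|h|>t/2)+\frac{8\log(|\mathcal G_t|M^3/\delta)}{M}. \tag{5}$$
The failure probabilities sum to at most $\delta$ over all $t$ and $M\ge2$.

Now let $z$ be as in the statement. Draw independent pairs $(\epsilon_j,x_j)$ such that $\mathbb E\,\epsilon_jf(x_j)=z(f)$ for all bounded Borel $f$, and round each $x_j$ to the net. This produces a random $h\in\mathcal G_t$. Rounding changes $h$ by at most $1/M\le t/6$. By Hoeffding's inequality, for each $\theta$ we have $|h(\theta)-z(\tilde\varphi_\theta)|\le t/3$ except with probability $1/M$.

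Since $z(\tilde\varphi_\theta)=0$ at the sampled parameters, averaging (5) over $h$ gives
$$\Pr\nolimits_\theta\big(|z(\tilde\varphi_\theta)|>t\big)\le\frac{3+8\log(|\mathcal G_t|M^3/\delta)}{M}\le\frac{Cd\log^2(Md/\delta)}{Mt^2}.$$
Finally, $\mathcal K(z)\le1/M+(12/M)^2+\sum_t4t^2\Pr_\theta(|z(\tilde\varphi_\theta)|>t)$, and the sum has at most $\log_2M$ terms. ∎

The next lemma explains the choice of bandwidth. The squared bandwidth acts as the time parameter of a birth–death process on harmonic degrees. This process cannot skip a degree, so a heavy-tailed time gives every degree at least inverse-polynomial weight. The connection between such processes and orthogonal polynomials goes back to [13].

**Lemma 3.** *On $\mathcal X$ we have $K=\sum_\ell w_\ell G_\ell$, where $w_\ell\ge0$ and $\sum_\ell w_\ell=1$. On the sphere,*
$$w_\ell\ge\frac1{\pi(a_\ell+2)^{3/2}},\qquad a_\ell:=\frac{\ell(\ell+d-2)}{d-1}.$$
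*On every slice, $w_\ell\ge1/(Cd^2)$ for each degree that occurs.*

*Proof.* In both cases, as checked below, there is a recurrence
$$(t-1)G_\ell=\alpha_\ell(G_{\ell+1}-G_\ell)+\alpha'_\ell(G_{\ell-1}-G_\ell)$$
with nonnegative coefficients and $\alpha_\ell+\alpha_\ell'\le1$. Let $(B_y)_{y\ge0}$ be the birth–death process with these rates, started at $0$. The sequence $\ell\mapsto G_\ell(t)$ is a bounded eigenfunction of its generator, so $\mathbb E\,G_{B_y}(t)=e^{y(t-1)}$.

The variable $\sigma^2$ has the convex decreasing density $h(y)=1/(\pi\sqrt y(1+y))$. The expansion therefore holds with
$$w_\ell=\mathbb E\int_0^\infty h(y)\mathbf 1\{B_y=\ell\}\,dy.$$
Let $T_\ell$ be the hitting time of $\ell$. The process then stays at $\ell$ for longer than $y$ with probability at least $e^{-y}$. By Jensen's inequality,
$$w_\ell\ge\int_0^\infty e^{-y}\,\mathbb E\,h(T_\ell+y)\,dy\ge h(\mathbb ET_\ell+1)\ge\frac{1}{\pi(\mathbb ET_\ell+2)^{3/2}}. \tag{6}$$

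*Sphere.* The Gegenbauer recurrence [1] has $\alpha_\ell=(\ell+d-2)/(2\ell+d-2)$ and $\alpha'_\ell=1-\alpha_\ell$. Substitution shows that $\alpha_\ell(a_{\ell+1}-a_\ell)+\alpha'_\ell(a_{\ell-1}-a_\ell)=1$. Hence $a_{B_y}-y$ is a martingale, and optional stopping gives $\mathbb ET_\ell\le a_\ell$.

*Slices.* The two one-point slices are trivial. Consider $j$ nonzero coordinates with $0<j<d$, and let $j^*=\min(j,d-j)$. The degrees are $0,\dots,j^*$, and $D_\ell=\binom d\ell-\binom d{\ell-1}$. As a function of $j(1-t)$, $G_\ell$ is the Hahn polynomial with parameters $(j^*-d-1,\,-j^*-1,\,j^*)$ [8]. The Hahn recurrence [15, §9.5] gives $\alpha_{j^*}=0$ and
$$\alpha_\ell=\frac{(d+1-\ell)(j-\ell)(d-j-\ell)}{j\,(d+1-2\ell)(d-2\ell)},\qquad\ell<j^*.$$
The $G_\ell$ are orthogonal under the law of $t=u\cdot u'$, with squared norms $1/D_\ell$. This gives $D_{\ell+1}\alpha'_{\ell+1}=D_\ell\alpha_\ell$. It also gives $\alpha_\ell+\alpha'_\ell=D_\ell\,\mathbb E[(1-t)G_\ell^2]\le1$, because $t\ge0$ on a slice.

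The process is thus reversible with weights $D_\ell$, and its mean passage time from $\ell$ to $\ell+1$ is
$$\frac{D_0+\dots+D_\ell}{D_\ell\,\alpha_\ell}=j\Big(\frac1{j-\ell}+\frac1{d-j-\ell}\Big).$$
Therefore $\mathbb ET_\ell\le2d(1+\log d)$, and (6) completes the proof. ∎

**Proof of Proposition 2.** We work on the event of Lemma 2. By the Hahn–Banach theorem, the uniform distance from a continuous $f$ to $\mathcal F_M$ is the supremum of $z(f)$ over measures with $\|z\|\le1$ that annihilate $\mathcal F_M$. Each such measure has $\mathcal K(z)\le C\Delta_M$. We also use the identity
$$\tfrac12e^{-|r-r'|}=\int_{-\infty}^{\min(r,r')}e^{y-r}e^{y-r'}\,dy. \tag{7}$$

*Part (a).* We may assume $W(0)=0$ and $0<[W]<\infty$. Let $W_\ell(r)$ be the component of $W(r\,\cdot)$ in $\mathcal H_\ell$. For $\kappa\in(0,1]$, put
$$W^\kappa(\cdot,r)=\sum_\ell e^{-\kappa a_\ell}W_\ell(r).$$
This applies the heat semigroup of $\mathbb S$ for time $\kappa/(d-1)$. That semigroup is a Markov kernel, and its mean squared displacement is $2(1-e^{-\kappa})$ because $a_1=1$. Hence $W^\kappa$ is continuous and lies within $L\sqrt{2\kappa}$ of $W$.

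Each $W_\ell$ is a Lipschitz map into a finite-dimensional space and vanishes at $0$. Therefore
$$W_\ell(r)=\int_0^re^{y-r}F_\ell(y)\,dy,\qquad F_\ell:=W_\ell+W_\ell'.$$
The definition of $[W]$ and Fatou's lemma give $\sum_\ell\sqrt{D_\ell}\|F_\ell(y)\|_2\le2[W]$ for almost every $y$.

Define measures on $\mathbb S$ by $z_y(f)=\int_{\{r\ge y\}}e^{y-r}f(u)\,z(du,dr)$. By (7) and Lemma 3,
$$\mathcal K(z)=\int_{-\infty}^1\sum_\ell w_\ell\,e_\ell(z_y)\,dy,\qquad\sup_\ell\frac{e^{-\kappa a_\ell}}{\sqrt{w_\ell}}\le C\kappa^{-3/4}.$$
Using (4) and then the Cauchy–Schwarz inequality in $y$,
$$\begin{aligned}z(W^\kappa)&=\int_0^1\sum_\ell e^{-\kappa a_\ell}z_y(F_\ell(y))\,dy\\&\le C\kappa^{-3/4}[W]\int_0^1\Big(\sum_\ell w_\ell e_\ell(z_y)\Big)^{1/2}dy\ \le\ C\kappa^{-3/4}[W]\,\mathcal K(z)^{1/2}.\end{aligned}$$
It follows that $\mathrm{dist}_\infty(W,\mathcal F_M)\le L\sqrt{2\kappa}+C\kappa^{-3/4}[W]\Delta_M^{1/2}$. Choose $\kappa=([W]^2\Delta_M/L^2)^{2/5}$. If this value exceeds $1$, the claim follows instead from $\|W\|_\infty\le L$.

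*Part (b).* Here $z$ is supported on $\mathbb H$. Let $z_j$ be its restriction to the slice of radius $r_j=\sqrt{j/d}$. Consecutive radii differ by at least $1/(2d)$.

For real numbers $x_0,\dots,x_d$, put $X_j=\sum_{i\ge j}e^{r_j-r_i}x_i$ and $X_{d+1}=0$. Then $|x_j|\le|X_j|+|X_{j+1}|$, and (7) gives
$$\sum_{i,j}x_ix_je^{-|r_i-r_j|}=X_0^2+\sum_{j\ge1}\big(1-e^{-2(r_j-r_{j-1})}\big)X_j^2\ge\frac1{8d}\sum_jx_j^2 .$$
The matrix with entries $\iint K\,dz_i\,dz_j$ is positive semidefinite. Combining these facts with Lemma 3,
$$\mathcal K(z)\ge\frac1{16d}\sum_j\iint K\,dz_j\,dz_j\ge\frac1{Cd^3}\sum_j\sum_\ell e_\ell(z_j).$$
By (4), $z(W)\le A_0\sum_j\big(\sum_\ell e_\ell(z_j)\big)^{1/2}\le Cd^2A_0\,\mathcal K(z)^{1/2}$. ∎

### A.3 Certificates without a Lipschitz Bound

**Lemma 4.** *Let $m$ be a rotation-invariant probability measure and let $\vartheta>0$. To each space $\mathcal F$ of bounded Borel functions with dimension at most $n$ one can assign a set $\mathcal Z$, in a way that commutes with rotations, such that $m(\mathcal Z)\le\vartheta$ and*
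$$|f(s)|\le(n/\vartheta)\,m(|f|)\qquad\text{for all }f\in\mathcal F,\ s\notin\mathcal Z.$$

*Proof.* Let $w(s)=\sup\{|f(s)|:f\in\mathcal F,\ m(|f|)<1\}$. The supremum can be restricted to rational combinations of a spanning set, so $w$ is measurable.

By Auerbach's lemma, the image of $\mathcal F$ in $L^1(m)$ has a basis of unit vectors $f_i$ whose coordinate functionals have norm one. The functions in $\mathcal F$ with zero image vanish outside a common null set. Hence $w\le\sum_i|f_i|$ almost everywhere, and $m(w)\le n$. Take $\mathcal Z=\{w>n/\vartheta\}$. ∎

**Proof of Proposition 3.** *Part (a).* The bases $Q_\eta\psi_i$ are isotropic. Two balls of radius $\eta$ with centers at distance $h\le2\eta$ share a ball of radius $\eta-h/2$. Their uniform distributions are therefore within $dh/\eta$ in total variation norm, so $Q_\eta V$ is $(\Lambda d/\eta)$-Lipschitz.

The kernel $Q_\eta$ moves each state by at most $2\eta$. Feasibility of $V$ and regularity give
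$$Q_\eta V(s)\le c(s,a)+\gamma PV(s,a)+2\eta R(1+\Lambda)\le c(s,a)+\gamma PQ_\eta V(s,a)+5\eta R\Lambda.$$
Also $\chi(Q_\eta V)\ge v-\eta R\Lambda$. After a shift to restore feasibility, the total loss is at most $6\eta R\Lambda/(1-\gamma)$. Choose $\eta=(1-\gamma)\tau/(6R\Lambda)$.

*Part (b).* Let $B=1/(1-\gamma)$. On $\mathcal E$ we have $V\le B$ and $\chi(V)\ge0$. Hence $\chi(|V|)\le2B$ and $|PV|\le2RB$. Apply Lemma 4 to $\operatorname{span}\{1,\psi_1,\dots,\psi_N\}$ with $m=\chi$ and $\vartheta=\tau/(12R^2B^2)$.

Let $V'$ equal $V$ outside $\mathcal Z$ and $-2RB$ on $\mathcal Z$. This is a VFA for the isotropic bases $\mathbf 1_{\mathcal Z}$ and $\psi_i\mathbf 1_{\mathcal Z^c}$, and it is bounded by $2B(N+1)/\vartheta+2RB$. We have $V'\le c+\gamma PV$ everywhere, and $V-V'\le3RB\,\mathbf 1_{\mathcal Z}$. Thus $V'$ violates (1) by at most $3R^2B\vartheta$, and $\chi(V')\ge v-3RB\vartheta$. A shift gives bounded certificates of $v-\tau/2$. Apply part (a) with $\tau/2$. ∎

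### A.4 Comparison with Polynomials

**Lemma 5.** *Let $k\ge2$ be even. Suppose the finite nonnegative measures $m,m'$ on $\mathbb S$ agree on polynomials of degree at most $k$. Then every continuous $f$ of finite $A$-norm satisfies*
$$|m(f)-m'(f)|\le2\|f\|_A\Big(\iint\Psi_k(u\cdot u')\,dm\,dm\Big)^{1/2}.$$

*Proof.* Laplace's formula [1] states that $G_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,\xi)^\ell$, with $\xi$ as in the definition of $\Psi_k$. Hence $|G_\ell|\le\Psi_k$ on $[-1,1]$ for $\ell\ge k$. Since $\Psi_k$ is a polynomial of degree at most $k$, for such $\ell$ we have
$$e_\ell(m-m')\le\iint\Psi_k\,d(m+m')\,d(m+m')=4\iint\Psi_k\,dm\,dm.$$
For $\ell\le k$ we have $e_\ell(m-m')=0$. Sum (4) over $\ell$. ∎

**Proof of Theorem 2.** We use the duality between moment matching and one-sided polynomial approximation, as in [4]. Take $W$ from Proposition 1 and put $A_0=L\sqrt{N/p}$. For shell $j$, with inner radius $r_j$, let $f_j=W(r_j\,\cdot)$. Then $\|f_j-W(0)\|_A\le A_0$, and $|W(s)-f_j(u(s))|\le L/J$ on the shell.

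Restrict each member of $\mathcal M$ to shell $j$ and take its image under $u$. Let $\mathcal M_j$ be the weakly closed convex hull of these measures. Because $\Psi_k$ is continuous and nonnegative, every $m\in\mathcal M_j$ has $\iint\Psi_k\,dm\,dm\le\Omega_k$.

Consider pairs $(m,m')$ where $m\in\mathcal M_j$ and $m'$ is a nonnegative measure on $\mathbb S$ of the same mass. They form a weakly compact convex set. Let $q$ range over polynomials of degree at most $k$. The minimax theorem gives
$$\inf_q\max_{(m,m')}(m-m')(f_j-q)=\max_{(m,m')}\inf_q\,(m-m')(f_j-q)\le2A_0\sqrt{\Omega_k}.$$
Indeed, the inner infimum on the right is $-\infty$ unless the moments of $m$ and $m'$ agree, and then Lemma 5 applies.

Choose $q_j$ within $\eta>0$ of the infimum on the left, and add a constant so that $\min(f_j-q_j)=0$. Placing $m'$ at a minimizer shows that $m(f_j-q_j)\le2A_0\sqrt{\Omega_k}+\eta$ for all $m\in\mathcal M_j$.

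Define $U\in\mathcal P_{k,J}$ by $U(s)=q_j(u(s))-L/J$ on shell $j$. Then $U\le W$, and every $m\in\mathcal M$ satisfies
$$m(W-U)\le\bar e:=2L/J+J\big(2A_0\sqrt{\Omega_k}+\eta\big).$$
Since $U\le W\le c+\gamma PW\le c+\gamma PU+\gamma\bar e$, the function $U-\gamma\bar e/(1-\gamma)$ is feasible. Its objective value is at least $v-\bar e/(1-\gamma)$. Let $\eta\to0$. ∎

**Estimates of $\Omega_k$.** We have $\mathbb E\xi^k=\prod_{0\le i<k/2}\frac{1+2i}{d-1+2i}\le(k/(d-1))^{k/2}$. For $k\le(d-1)/2$, Minkowski's inequality then gives $\Psi_k(t)\le((1+t^2)/2)^{k/2}$. This proves the first estimate in §4.

For a fixed unit vector $e$ and uniform $u$,
$$\int\Psi_k(u\cdot e)\,d\lambda(u)=\mathbb E(u_1^2+u_2^2)^{k/2}=\prod_{0\le i<k/2}\frac{2+2i}{d+2i}\le(k/d)^{k/2}. \tag{8}$$
This proves the second estimate.

### A.5 Analysis of the Inventory Model

We first construct a distribution of directions that has the same low-order moments as $\lambda$ but a smaller inventory cost. Let $f(u)=\|u\|_1/\sqrt d$, which lies in $[0,1]$ on $\mathbb S$.

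**Lemma 6.** *Let $n\ge3$ be odd and suppose $k:=2n-4\le d/4$. There is a probability measure $\mu$ on $\mathbb S$ that agrees with $\lambda$ on polynomials of degree at most $k$ and satisfies*
$$\lambda(f)-\mu(f)\ge\frac1{4n}-\frac{2k}d .$$

*Proof. One dimension.* Let $g_1$ be standard normal, and let $H_n$ be the corresponding Hermite polynomial. Let $\zeta$ follow the $n$-point Gauss quadrature law [22]. This law is symmetric, is supported on the zeros of $H_n$, and matches the moments of $g_1$ up to degree $2n-1$. With $n=2m+1$, Christoffel's formula gives
$$\Pr(\zeta=0)^{-1}=\sum_{i\le m}\binom{2i}i4^{-i}=n\binom{2m}m4^{-m}\le\sqrt n .$$

For $t>0$, let $h_t(x)=t^2/(x^2+t^2)$. The function $h_t(x)\big(1-H_n(x)^2/H_n(it)^2\big)$ is a polynomial of degree $2n-2$. It equals $h_t$ at the nodes, and it dominates $h_t$ because $H_n(it)^2<0$. Hence $\mathbb Eh_t(\zeta)\ge\mathbb Eh_t(g_1)$. We also have $\mathbb Eh_t(\zeta)\ge n^{-1/2}$ and $\mathbb Eh_t(g_1)\le t\sqrt{\pi/2}$. Since $|x|=\frac2\pi\int_0^\infty(1-h_t(x))\,dt$,
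$$\mathbb E|g_1|-\mathbb E|\zeta|\ge\frac2\pi\int_0^\infty\big(n^{-1/2}-t\sqrt{\pi/2}\big)_+dt=\frac{\sqrt{2/\pi}}{\pi n}\ge\frac1{4n}. \tag{9}$$

*The sphere.* Let $Z$ have $d$ independent coordinates distributed as $\zeta$. Define
$$\mu(h)=\frac{\mathbb E\big[|Z|^kh(Z/|Z|)\big]}{\mathbb E|Z|^k},$$
where $Z=0$ contributes zero. If $h$ is a monomial of even degree at most $k$, both integrands are polynomials of degree $k$. We may then replace $Z$ by a Gaussian vector, which gives $\mu(h)=\lambda(h)$. For odd degrees, both sides vanish by symmetry.

Put $b=(\mathbb E|Z|^k)^{2/k}\ge d$. The inequalities of Jensen and Minkowski give $\mathbb E[|Z|^{k-1}\mid Z_1]\le(Z_1^2+b)^{(k-1)/2}$. Therefore
$$\mu(f)=\frac{\sqrt d\;\mathbb E[|Z_1||Z|^{k-1}]}{b^{k/2}}\le\mathbb E\Big[|\zeta|\Big(1+\frac{\zeta^2}d\Big)^{k/2}\Big]\le\mathbb E|\zeta|+\mathbb E\Big[\frac{1+\zeta^2}2\Big(\Big(1+\frac{\zeta^2}d\Big)^{k/2}-1\Big)\Big].$$
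The last integrand is a polynomial of degree $2n-2$, so $\zeta$ may be replaced by $g_1$. Put $x=k/d\le1/4$. Using $1+y\le e^y$, the last expectation is at most
$$\tfrac12\big[(1-x)^{-1/2}+(1-x)^{-3/2}\big]-1\le2x.$$
Finally, $\lambda(f)=\sqrt d\,\mathbb E|g_1|/\mathbb E|g|\ge\mathbb E|g_1|$ for a standard Gaussian vector $g$. Combine these bounds with (9). ∎

**Proof of Theorem 3(a).** The claim is trivial for $\tau\ge1/256$, so assume $\tau<1/256$. Let $n$ be the largest odd integer not exceeding $1/(32\tau)$, and let $k=2n-4$. Then
$$\frac1{16\tau}-8\le k\le\frac{1}{16\tau}\le\frac{\sqrt d}{16}.$$
Since $1/d\le\tau^2$, Lemma 6 gives $\lambda(f)-\mu(f)\ge7\tau$.

*Reduction to one sphere.* Put $U=V-\gamma\chi(V)$. On $\mathcal E$, constraint (1) with $a=0$ gives $U(s)\le\|s\|_1$, and $\chi(U)\ge(1-\tau)\bar c$. The relative deficit
$$1-\frac{\lambda(U(r\,\cdot))}{r\sqrt d\,\lambda(f)}$$
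is thus nonnegative. Its mean is at most $\tau$ when $r$ follows the size-biased law of $|\xi|$. By Markov's inequality and Fubini's theorem, there is a deterministic $r>0$ at which the deficit is at most $2\tau$ on an event $\mathcal E'\subseteq\mathcal E$ of probability at least $p/2$.

On $\mathcal E'$, the function $h=U(r\,\cdot)/(r\sqrt d)$ satisfies $h\le f\le1$ and $\lambda(h)\ge\lambda(f)-2\tau\ge0$. In particular, $\lambda(|h|)\le2$.

*Truncation and averaging.* Apply Lemma 4 to the span of $1$ and the $\psi_i(r\,\cdot)$, with $m=\lambda$ and $\vartheta=\tau$. The function $h'=h\mathbf 1_{\mathcal Z^c}$ lies in a random space with invariant law and dimension at most $N+1$. On $\mathcal E'$,
$$h'\le f,\qquad\lambda(h')\ge\lambda(f)-3\tau,\qquad\|h'\|_2^2\le\|h'\|_\infty\,\lambda(|h'|)\le4(N+1)/\tau .$$
By Lemma 1, $W=\mathbb E[h'\mid\mathcal E']$ has $\|W\|_A\le(N+1)\sqrt{8/(p\tau)}$. Its continuous version is at most $f$ everywhere. Lemma 5 and (8) now give
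$$4\tau\le\lambda(f)-3\tau-\mu(f)\le\lambda(W)-\mu(W)\le2(N+1)\sqrt{8/(p\tau)}\,(k/d)^{k/4}.$$
Since $\tau\ge d^{-1/2}$ and $d/k\ge16\sqrt d$,
$$N+1\ge\sqrt{p/2}\;\tau^{3/2}(d/k)^{k/4}\ge\sqrt p\;d^{(k-6)/8}\ge\sqrt p\;d^{\frac1{128\tau}-2}.\qquad∎$$

**Proof of Theorem 3(b).** *A polynomial below $|x|$.* Let $n\ge3$ be odd and let $\varrho=4\sqrt n$. Put $T(x)=T_n(x/\varrho)$, where $T_n$ is the Chebyshev polynomial of the first kind. Define
$$q(x)=\frac2\pi\int_0^\infty\frac{x^2-t^2T(x)^2/|T(it)|^2}{x^2+t^2}\,dt .$$
The numerator vanishes at $x=\pm it$, so the integrand is a polynomial in $x$ of degree at most $2n-2$.

The coefficients of $T_n$ alternate in sign, and its two lowest terms give $|T_n(iy)|\ge ny\,(1+n^2y^2/7)$ for $y>0$. The integral therefore converges, $q$ is a polynomial of degree at most $2n-2$, and
$$0\le|x|-q(x)\le\frac{T(x)^2}{x^2}\int_0^\infty\frac{t^2\,dt}{|T(it)|^2}\le C\Big(\frac\varrho n\Big)^3\frac{T(x)^2}{x^2}.$$
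For $|x|\le\varrho$ we have $|T(x)/x|\le\min(n/\varrho,1/|x|)$. For $|x|>\varrho$ we have $|T(x)|\le(2|x|/\varrho)^n$.

Let $X$ be normal with unit variance and mean in $[-1,1]$. Its density is at most $1$, and $(\mathbb EX^{2n})^{1/(2n)}\le1+\sqrt{2n}\le\varrho/2$. Hence $\mathbb E[T(X)^2/X^2]\le4n/\varrho+\varrho^{-2}$, which gives
$$\mathbb E\big[|X|-q(X)\big]\le C/n. \tag{10}$$

*A feasible VFA.* The conditioning event in the definition of $\xi$ has probability at least $3/4$. The error in (10) is nonnegative, so conditioning increases its mean by a factor of at most $4/3$. For every action $a$,
$$\mathbb E\sum_iq(a_i-\xi_i)\ge\mathbb E\|a-\xi\|_1-Cd/n\ge c':=\bar c-Cd/n.$$
It follows that $V(s)=\sum_iq(s_i)+\gamma c'/(1-\gamma)$ is feasible and that $\chi(V)\ge c'/(1-\gamma)$. The Cauchy–Schwarz inequality gives $\bar c\ge d(\sqrt{2/\pi}-1/2)\ge d/4$. Some odd $n\le C/\tau$ therefore achieves $\chi(V)\ge(1-\tau/2)\mathrm{OPT}$.

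*Transfer to random bases.* By (10), $\int_{-1}^1|q|\le C$. Expanding $q$ in Legendre polynomials shows that its monomial coefficients are at most $C^n$ in absolute value. After rescaling the state space to $\mathbb B$, the function $V$ is thus $d^{Cn}$-Lipschitz.

The polynomials of degree at most $2n-2$ form a rotation-invariant space of dimension at most $d^{Cn}$. A uniformly rotated basis of this space gives an isotropic scheme that outputs $V$ with probability one. Theorem 1(a) yields
$$\mathrm{LB}(\mathcal F_M)\ge(1-\tau/2)\mathrm{OPT}-\frac{d^{Cn}\Delta_M^{1/5}}{1-\gamma}.$$
The last term is at most $\tau\,\mathrm{OPT}/2$ once $M\ge d^{C/\tau}\log^4(2/\delta)$, for a sufficiently large absolute constant $C$. ∎
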